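\documentclass[twocolumn,10pt,prl,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\1}{\mathds{1}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ch}[1]{\mathcal{#1}}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\op}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\begin{document}

\title{Thermal Operations with Quantum Feedback: A Dilation Theorem for Kelvin's Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known limits on thermodynamic control with quantum feedback are derived for an axiomatic class of channels, and it has been open whether a physical mechanism can reach them. We answer this question for finite-dimensional systems. Our mechanism is a unitary coupling between system, heat bath, and controller that keeps system and bath in equilibrium for every uncorrelated state of the controller. We prove that such couplings realize, to arbitrary accuracy, precisely those axiomatic feedback operations that are covariant under time translations of the system. For trivial Hamiltonians the realization is exact. In particular, the couplings generate all covariant Gibbs-preserving maps, including those that thermal operations cannot approximate. The proof rests on a dilation theorem of Birkhoff type. For targets without energy coherence on the system, it follows that the second law with quantum feedback is attained, as are the single-shot bounds for the dephased initial state. We also account for the entropy that the controller absorbs. Work can be extracted from many copies of any state at the optimal rate while the controller absorbs no entropy per copy. In contrast, the least entropy per copy that it absorbs in forming an incoherent target, given a battery of unrestricted size, is twice the squashed entanglement.
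\end{abstract}

\maketitle

\textbf{\textit{Introduction}}---Maxwell's demon trades information for work, and the second law of thermodynamics with feedback fixes the rate of exchange~\cite{SU,PHS}. Ji, Gour, and Wilde~\cite{JGW} extended this law to a controller that keeps its side information in a quantum memory and returns it to the system coherently~\cite{Lloyd}. When a system $S$ and a memory $M$ are taken to $S'$ and $M'$ at inverse temperature $\beta$, their law reads
\begin{align}
\langle W\rangle\geq\Delta F_{\mathrm{sys}}+\beta^{-1}\left[I(S';M')-I(S;M)\right], \label{eq:law}
\end{align}
where $\Delta F_{\mathrm{sys}}$ is the change in the system's nonequilibrium free energy. They also found exact single-shot formulas for the work of formation and the extractable work. These results concern \emph{quantum-feedback-assisted Gibbs-preserving operations (QFGOs)}, which are specified by axioms and not by a mechanism. Their paper leaves open whether the limits can be reached physically, how thermal operations~\cite{Janzing,HO,BHORS} should be extended to quantum feedback, and what role energy coherence plays.

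Experience without feedback suggests that axioms and mechanisms should differ. Gibbs-preserving maps can create coherence~\cite{FOR} and can require an unbounded supply of it~\cite{TT}. Imposing time-translation covariance~\cite{CSHO} does not close the gap, since some covariant Gibbs-preserving maps cannot be approximated by thermal operations~\cite{HM,DDH}. Such maps need an ancilla out of equilibrium~\cite{Lie}, whose free energy may have to be large~\cite{Alexander}. Feedback adds a further difficulty, because a quantum link in a pure state is itself a store of work. An arbitrary unitary dilation of a control operation can act as an engine: for some states of the link it drives system and bath out of equilibrium without using any information.

In this paper, we impose Kelvin's principle on the closed dynamics, and we ask which feedback operations survive. For finite-dimensional systems, the answer is that a QFGO can be realized to arbitrary accuracy if and only if it is covariant under time translations of the system (Theorem~\ref{thm:main}). This gives the single-shot and asymptotic work costs of all conversions to targets without energy coherence on the system in terms of their axiomatic counterparts (Corollary~\ref{cor:work}). A mechanism also exposes a cost that the axioms cannot see, namely the entropy absorbed by the controller. We show that its rate need not be positive in optimal work extraction, and that its minimum rate in forming an incoherent target from an unrestricted battery is twice the squashed entanglement (Theorem~\ref{thm:entropy}).

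The mathematical core is a statement of Birkhoff type. For trivial Hamiltonians, Deschamps, Nechita, and Pellegrini~\cite{DNP} showed that our couplings are the \emph{biunitaries}, the unitaries whose partial transpose is also unitary. These also arise in the catalytic use of randomness~\cite{LJ}. The axiomatic control operations are in turn the bistochastic operator matrices of Brannan \emph{et al.}~\cite{BHTT}, who showed that they come from \emph{bi-isometries}, the isometries whose partial transpose is also an isometry. What is needed is a passage from bi-isometries to biunitaries. Its two closest analogues are false: unital channels need not be mixtures of unitaries~\cite{LS}, even with a maximally mixed bath~\cite{HM}, and quantum magic squares need not dilate to quantum permutations~\cite{DDN}. We show that this passage is nevertheless always possible, exactly and in finite dimension, once a maximally mixed bath is added (Theorem~\ref{thm:dilation}).

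On the thermodynamic side, Ref.~\cite{NG} treats thermal operations conditioned on a classical memory. Erasure with a quantum memory was implemented in Ref.~\cite{delRio} and, by thermal operations, in Ref.~\cite{FBB}. Those two protocols are not required to keep system and bath in equilibrium for every state of the memory.

\textbf{\textit{Framework}}---All systems are finite dimensional, and $0<\beta<\infty$. We write $\hat H_S$ for the Hamiltonian of $S$, $\gamma_S$ for its Gibbs state, and $H$ for the von Neumann entropy. A QFGO~\cite{JGW} is a channel $\ch N_{SM\to S'M'}=\ch F_{SL\to S'}\circ\ch E_{M\to LM'}$, where $L$ is the feedback link and the control operation $\ch F$ satisfies
\begin{align}
\ch F[\gamma_S\otimes\sigma_L]=\gamma_{S'}\quad\text{for every state }\sigma_L. \label{eq:axiom}
\end{align}

We now include the bath. Let $A=SB=S'B'$ denote system and bath together, divided in one way before the control and in another after it, with $\hat H_A=\hat H_S+\hat H_B=\hat H_{S'}+\hat H_{B'}$. We call a unitary $U$ on $AL$ a \emph{Kelvin interaction} if
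\begin{align}
\tr_L[U(\gamma_A\otimes\sigma_L)U^\dagger]=\gamma_A\quad\text{for every state }\sigma_L. \label{eq:kelvin}
\end{align}
Here $L$ comprises every degree of freedom of the controller that takes part in the interaction. No preparation of the controller, intended or faulty, can then disturb the equilibrium of $A$ unless it is correlated with $A$.

A \emph{finite scheme} consists of a channel $\ch E_{M\to LM'}$, a bath, and a Kelvin interaction. It implements
\begin{align}
\ch N[\rho_{SM}]=\tr_{B'L}\big[U(\gamma_B\otimes\ch E[\rho_{SM}])U^\dagger\big]. \label{eq:scheme}
\end{align}
We call a limit of such channels in diamond norm a \emph{quantum-feedback-assisted thermal operation (QFTO)}. As in Ref.~\cite{JGW}, the controller's local processing $\ch E$ is unrestricted; we return to its cost below. If the link acts classically, $U=\sum_lU_l\otimes\op{l}{l}_L$, then Eq.~\eqref{eq:kelvin} says that each $U_l$ conserves energy, and we recover thermal operations conditioned on a classical record.

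We have not assumed energy conservation, because it follows. Let $\Gamma$ denote the partial transpose on $A$ in an energy eigenbasis.

\begin{proposition}
\label{prop:kelvin}
A unitary $U$ on $AL$ is a Kelvin interaction if and only if $[U,\hat H_A]=0$ and $U^\Gamma$ is unitary.
\end{proposition}

For $\hat H_A=0$ this is Ref.~\cite[Theorem~3.1]{DNP}; the general case is proved in Appendix~A. Giving the link a trivial Hamiltonian thus makes the control operation of a finite scheme a thermal operation on $SL$.

\textbf{\textit{Realizable feedback operations}}---We call $\ch N_{SM\to S'M'}$ \emph{covariant} if, for all real $t$,
\begin{align}
\ch N[e^{-i\hat H_St}(\cdot)e^{i\hat H_St}]=e^{-i\hat H_{S'}t}\ch N[\cdot]e^{i\hat H_{S'}t}.
\end{align}
The time translation acts on the system only. Our main result is that covariance is the sole obstacle to realizing a QFGO.

\begin{theorem}
\label{thm:main}
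A channel $\ch N_{SM\to S'M'}$ is a QFTO if and only if it is a covariant QFGO. If $\hat H_S=\hat H_{S'}=0$, every QFGO is implemented exactly by a finite scheme whose bath and link have dimensions polynomial in $|S|$, $|S'|$, $|M|$, and $|M'|$.
\end{theorem}

The proof is in Appendix~C. Since the state of the link is arbitrary, the theorem shows that even a clock held by a finite controller cannot supply coherence through a Kelvin interaction.

The theorem has content even when there is no side information. For trivial $M$ and $M'$, it identifies the covariant Gibbs-preserving maps as the closure of the channels induced by Kelvin interactions, and it realizes every unital channel exactly. A classical link yields only mixtures of thermal operations, which is strictly less~\cite{HM,DDH}. The quantum link starts out of equilibrium, as it must~\cite{Lie,Alexander}, but this resource enters through a coupling that can never use it to drive system and bath from equilibrium.

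The main step is the following dilation theorem, proved by an explicit construction in Appendix~B. An operator $V\colon AL_0\to AK$ is \emph{energy conserving} if $\hat H_AV=V\hat H_A$.

\begin{theorem}
\label{thm:dilation}
Let $V\colon AL_0\to AK$ be energy conserving, and let $V$ and $V^\Gamma$ both be isometries. There exist a register $X$ with trivial Hamiltonian, a copy $R$ of $X$, a space $L\supseteq L_0\oplus KR$, and a Kelvin interaction $U$ between $AX$ and $L$ such that
\begin{align}
U\big(\ket\psi_{AL_0}\ket x_X\big)=(V\ket\psi)_{AK}\ket x_X\ket x_R \label{eq:dilation}
\end{align}
for every vector $\ket\psi$ and every basis vector $\ket x$. The dimensions of $X$ and $L$ are polynomial in $|A|$ and $|K|$.
\end{theorem}

Equation~\eqref{eq:dilation} holds for all $x$, so $X$ can be taken from the bath in its maximally mixed state.

\textbf{\textit{Attainability of the second law with quantum feedback}}---Following Ref.~\cite{JGW}, we measure work with batteries $S_0$ and $S_1$ that have trivial Hamiltonians and count as part of the system. Let $W^\varepsilon_{\mathrm G}(\rho\to\rho')$ be the infimum of $\beta^{-1}\ln(|S_0|/|S_1|)$ over QFGOs that take $\op00_{S_0}\otimes\rho_{SM}$ to within trace distance $\varepsilon$ of $\op00_{S_1}\otimes\rho'_{S'M'}$. Define $W^\varepsilon_{\mathrm T}$ in the same way with QFTOs.

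Write $1$ for the trivial state and $I(\rho\|\gamma)=D(\rho_{SM}\|\gamma_S\otimes\rho_M)$. Reference~\cite{JGW} proves that, for $\varepsilon\in(0,1)$,
\begin{align}
\lim_{n\to\infty}\tfrac\beta nW^\varepsilon_{\mathrm G}(\rho^{\otimes n}\to\rho'^{\otimes n})=I(\rho'\|\gamma')-I(\rho\|\gamma). \label{eq:known}
\end{align}
It also proves that $\beta W^\varepsilon_{\mathrm G}(1\to\rho)$ and $-\beta W^\varepsilon_{\mathrm G}(\rho\to1)$ equal, respectively,
\begin{align}
I_{\max}^{\uparrow,\varepsilon}(\rho\|\gamma)&=\inf\{\ln t\colon\tau_{SM}\leq t\gamma_S\otimes\sigma_M,\notag\\
&\qquad\qquad\tau_M\leq\sigma_M,\ \tau\approx_\varepsilon\rho\},\\
I_{\min}^{\downarrow,\varepsilon}(\rho\|\gamma)&=\sup\{-\ln\|\tr_S[\Lambda\gamma_S]\|\colon\notag\\
&\qquad\qquad0\leq\Lambda\leq\1,\ \tr[\Lambda\rho]\geq1-\varepsilon\}.
\end{align}
Here $\tau$ is a subnormalized state within generalized trace distance $\varepsilon$ of $\rho$, $\sigma$ is a state, and $\|\cdot\|$ is the operator norm.

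Let $\ch P$ be the pinching onto the energy eigenspaces of the system, acting trivially on the memory. We call $\rho$ \emph{incoherent} if $\ch P[\rho]=\rho$. For trivial Hamiltonians every state is incoherent.

\begin{corollary}
\label{cor:work}
For every $\varepsilon\in[0,1)$, initial state $\rho$, and incoherent target $\rho'$,
\begin{align}
W^\varepsilon_{\mathrm T}(\rho\to\rho')=W^\varepsilon_{\mathrm G}(\ch P[\rho]\to\rho'). \label{eq:equal}
\end{align}
In particular, under QFTOs the extractable work of $\rho$ is $\beta^{-1}I_{\min}^{\downarrow,\varepsilon}(\ch P[\rho]\|\gamma)$, and the work of formation of $\rho'$ is $\beta^{-1}I_{\max}^{\uparrow,\varepsilon}(\rho'\|\gamma')$. For $\varepsilon\in(0,1)$, Eq.~\eqref{eq:known} holds for such pairs with $W^\varepsilon_{\mathrm T}$ in place of $W^\varepsilon_{\mathrm G}$.
\end{corollary}

The proof is in Appendix~D. As without feedback, initial coherence is locked in a single shot~\cite{LJR} and released in the limit of many copies~\cite{BHORS}. Equation~\eqref{eq:law} is thus asymptotically attained for every initial state and every incoherent target.

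\textbf{\textit{Entropy absorbed by the controller}}---In a QFGO the link disappears into the control operation. In a finite scheme it returns to the controller, who must eventually reset it. For a given scheme and input, define
\begin{align}
\Delta H_{\mathrm c}=H(LM')_{\text{after }U}-H(LM')_{\text{before }U}.
\end{align}
When the link has a trivial Hamiltonian, $\beta^{-1}\Delta H_{\mathrm c}$ is the free energy that the controller loses in the interaction. If the controller resets the link locally, this loss adds to the work that it needs to take $M$ to $M'$. Recall the squashed entanglement~\cite{CW}, $\Esq(\rho_{SM})=\frac12\inf I(S;M|C)$, where the infimum is over finite-dimensional extensions $\rho_{SMC}$.

\begin{theorem}
\label{thm:entropy}
The following statements hold for arbitrary Hamiltonians.
\begin{itemize}
\item[(i)] Every finite scheme that takes $\rho_{SM}$ to $\rho'_{S'M'}$ satisfies
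\begin{align}
\Delta H_{\mathrm c}\geq2\Esq(\rho')-I(S;M)_\rho.
\end{align}
\item[(ii)] Let $\rho_{SM}$ be incoherent. Among sequences of finite schemes that form $\rho^{\otimes n}$ with vanishing error from batteries of unrestricted size, the least value of $\limsup_n\Delta H_{\mathrm c}/n$ is $2\Esq(\rho)$.
\item[(iii)] For every $\rho_{SM}$, there are finite schemes that extract work $n\beta^{-1}I(\rho\|\gamma)-o(n)$ from $\rho^{\otimes n}$ with vanishing error and with $\Delta H_{\mathrm c}\leq o(n)$.
\end{itemize}
\end{theorem}

The proofs are in the Supplemental Material. By (iii), optimal work extraction needs no macroscopic contribution from the controller's own free energy. By (ii), entanglement created by feedback is always charged to the controller, however much work the battery supplies. This gives squashed entanglement a thermodynamic meaning, which parallels its meaning as a communication cost with optimal side information~\cite{Oppenheim}.

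\textbf{\textit{Example}}---One three-qubit gate shows both behaviors. Let $A$ have dimension four and trivial Hamiltonian, and let $S'$, $B'$, and $L$ be qubits. With $\hat\sigma_s$ the Pauli operators and $\ket{\Phi_s}$ the Bell states, $s\in\{0,1,2,3\}$, define
\begin{align}
U\ket s_A\ket\varphi_L=(\hat\sigma_s\ket\varphi)_{S'}\ket{\Phi_s}_{B'L}.
\end{align}
If $s$ is uniform and independent of $L$, then $S'B'$ ends maximally mixed, so $U$ is a Kelvin interaction. It realizes both examples of Ref.~\cite{JGW}.

Suppose first that $s$ is uniform and the link carries $\hat\sigma_s\ket\psi$. The output is $\op\psi\psi_{S'}\otimes\1_{B'L}/4$. The work extracted is $\beta^{-1}\ln2$, and the link is maximally mixed before and after, so $\Delta H_{\mathrm c}=0$.

Suppose next that $A$ is a battery in the state $\ket0$ and that $L$ is maximally entangled with $M'$. Then $S'M'$ ends maximally entangled at the optimal work cost $\beta^{-1}\ln4$. However, $LM'$ passes from a pure state to a maximally mixed one, so $\Delta H_{\mathrm c}=\ln4$. By Theorem~\ref{thm:entropy}(i), no scheme does better.

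\textbf{\textit{Discussion}}---For finite systems, Kelvin's principle on the reduced channel and Kelvin's principle on the closed dynamics differ by exactly one condition, covariance on the system. The limits of Ref.~\cite{JGW} are therefore physical, up to the restrictions on coherence in Corollary~\ref{cor:work}. Covariant Gibbs-preserving maps, introduced as a convenient relaxation of thermal operations, acquire a characterization in terms of closed dynamics.

Several questions remain. First, Theorem~\ref{thm:entropy}(ii) minimizes the controller's cost alone, and we have not determined its trade-off with the work drawn from the battery. Second, our constructions bound dimensions but not circuit complexity. Third, the proof of energy conservation in Proposition~\ref{prop:kelvin} uses the finite dimension of the link, so infinite controllers might realize noncovariant QFGOs.

\onecolumngrid

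\begin{center}
\textbf{\large Appendices}
\end{center}

\textbf{\textit{Appendix~A: Properties of Kelvin interactions}}---For an operator $T=\sum_{i,j}\op ij_A\otimes t_{ij}$ from $AL_0$ to $AK$, the partial transpose is $T^\Gamma=\sum_{i,j}\op ji_A\otimes t_{ij}$. Note that $(T^\dagger)^\Gamma=(T^\Gamma)^\dagger$, which we write as $T^{\Gamma\dagger}$. We call the eigenspaces of $\hat H_A$ \emph{shells}. An energy-conserving $T$ is a direct sum over shells, and $\Gamma$ acts on each summand separately. The $(k,i)$ block of $T^{\Gamma\dagger}T^\Gamma$ is $\sum_jt_{kj}^\dagger t_{ij}$, so
\begin{align}
\tr_K[T(\1_A\otimes\sigma)T^\dagger]&=\big(\tr_{L_0}[T^{\Gamma\dagger}T^\Gamma(\1_A\otimes\sigma)]\big)^\top, \label{eq:transpose}\\
\tr_A[T^{\Gamma\dagger}T^\Gamma]&=\tr_A[T^\dagger T]. \label{eq:marginal}
\end{align}
Hence the left-hand side of Eq.~\eqref{eq:transpose} equals $\1_A$ for every state $\sigma$ if and only if $T^\Gamma$ is an isometry~\cite{DNP,BHTT}.

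\begin{proof}[Proof of Proposition~\ref{prop:kelvin}]
Let $U$ be a Kelvin interaction. Equation~\eqref{eq:kelvin} with $\sigma_L=\1/|L|$ gives
\begin{align}
\tr\big[(\gamma_A\otimes\1)U(\gamma_A\otimes\1)U^\dagger\big]=|L|\,\tr[\gamma_A^2]=\|\gamma_A\otimes\1\|_2^2.
\end{align}
Therefore $\|U(\gamma_A\otimes\1)U^\dagger-\gamma_A\otimes\1\|_2=0$. So $U$ commutes with $\gamma_A$, and thus with $\hat H_A$.

For any unitary that commutes with $\hat H_A$, conjugation by $\gamma_A^{-1/2}$ shows that Eq.~\eqref{eq:kelvin} is equivalent to $\tr_L[U(\1_A\otimes\sigma)U^\dagger]=\1_A$ for all states $\sigma$. By Eq.~\eqref{eq:transpose}, this holds if and only if the square matrix $U^\Gamma$ is an isometry, that is, unitary.
\end{proof}

The $(j,l)$ block of $U^\Gamma U^{\Gamma\dagger}=\1$ is $\sum_iu_{ij}u_{il}^\dagger$. A Kelvin interaction therefore also satisfies, for every state $\alpha_A$,
\begin{align}
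\tr_A[U(\alpha_A\otimes\1_L)U^\dagger]=\sum_{j,l}\alpha_{jl}\sum_iu_{ij}u_{il}^\dagger=\1_L. \label{eq:unital}
\end{align}

\textbf{\textit{Appendix~B: Completion of a bi-isometry to a biunitary}}---The usual unitary completion of an isometry~\cite{Halmos} fails for $V$, because the partial transpose of $\1-VV^\dagger$ need not be $\1-V^\Gamma V^{\Gamma\dagger}$. We first place $V$ alongside other bi-isometries, so that their joint range is invariant under $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
Suppose first that $A$ is a single shell, of dimension $d$. Enlarging $K$ by one dimension if necessary, assume that $|K|>|L_0|$. Put $q=d(|K|-|L_0|)$ and fix an integer $b\geq2d^2+2q^2$.

\emph{Step 1: Splitting the complement of the range.} The projector $Q=\1-VV^\dagger$ on $AK$ has rank $q$. Since $V^\Gamma$ is an isometry, Eq.~\eqref{eq:transpose} with $\sigma=\1$ gives $\tr_K[VV^\dagger]=|L_0|\1_A$. Hence $\tr_KQ=(q/d)\1_A$.

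Let $Z=Z_1Z_2$ with $|Z_1|=q$ and $|Z_2|=d$. Choose an orthonormal basis $(\ket{\phi_k})_{k=1}^{q^2}$ of $(\operatorname{ran}Q)\otimes Z_1$ whose vectors are maximally entangled between these two factors. Each vector has marginal $Q/q$ on $AK$, and hence marginal $\1/d$ on $A$. Therefore
\begin{align}
\ket{\phi_k}=d^{-1/2}\sum_i\ket i_A\ket{f_{ki}}_{KZ_1},
\end{align}
where $(\ket{f_{ki}})_i$ is orthonormal for each $k$. Let $(w_s)_{s=1}^{d^2}$ be the Weyl unitaries, so that the vectors $\ket{\Phi_s}=d^{-1/2}\sum_j\ket j_A\otimes w_s\ket j_{Z_2}$ form an orthonormal basis of $AZ_2$. Define $C_{ks}\colon A\to AKZ$ by the first of the following formulas, which implies the second:
\begin{align}
C_{ks}\ket j=\ket{\phi_k}_{AKZ_1}\otimes w_s\ket j_{Z_2},\qquad C_{ks}^\Gamma\ket i=\ket{f_{ki}}_{KZ_1}\otimes\ket{\Phi_s}_{AZ_2}.
\end{align}
Both operators are isometries. With the projector $N_k=\sum_i\op{f_{ki}}{f_{ki}}\otimes\1_{Z_2}$ on $KZ$, they satisfy
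\begin{align}
\sum_kC_{ks}C_{ks}^\dagger=Q\otimes\1_Z\quad\text{for each }s,\qquad\sum_sC_{ks}^\Gamma C_{ks}^{\Gamma\dagger}=\1_A\otimes N_k\quad\text{for each }k. \label{eq:tiling}
\end{align}
The same construction applied to $V^\Gamma$ gives $Q'=\1-V^\Gamma V^{\Gamma\dagger}$, $C'_{ks}$, and $N'_k$, which satisfy the same relations.

\emph{Step 2: Making room with the bath.} Let $X$ and $R$ have bases labeled by $\mathbb Z_b$. For $a,a'\in\mathbb Z_b$, define the isometry $h(a,a')\colon X\to XR$ and its range projector by
\begin{align}
h(a,a')=\sum_x\op{x+a}{x+a'}_X\otimes\ket x_R,\qquad\Pi_a=\sum_x\op{x+a}{x+a}_X\otimes\op xx_R.
\end{align}
The projectors $\Pi_a$ are mutually orthogonal. From now on $\Gamma$ transposes both $A$ and $X$, so that $h(a,a')^\Gamma=h(a',a)$.

\emph{Step 3: Assembling the pieces.} Choose $2d^2+2q^2$ distinct elements $a_s,a'_s,c_k,c'_k$ of $\mathbb Z_b$, with $a_1=1$ and $a'_1=0$. For all $k$ and $s$, consider the following isometries into $AX\otimes L_{\mathrm{out}}$, where $L_{\mathrm{out}}=KZR$:
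\begin{align}
\begin{array}{ll}
V\otimes\1_Z\otimes h(a_s,a'_s),\qquad&V^\Gamma\otimes\1_Z\otimes h(a'_s,a_s),\\[2pt]
C_{ks}\otimes h(a_s,c_k),&C_{ks}^\Gamma\otimes h(c_k,a_s),\\[2pt]
C'_{ks}\otimes h(a'_s,c'_k),&C_{ks}^{\prime\,\Gamma}\otimes h(c'_k,a'_s).
\end{array}\label{eq:list}
\end{align}
The first row is listed once for each $s$. The partial transpose exchanges the two columns. By Eq.~\eqref{eq:tiling} and its primed version, the range projectors of the listed isometries sum to
\begin{align}
\Theta=\sum_s(\Pi_{a_s}+\Pi_{a'_s})\otimes\1_{AKZ}+\sum_k\big(\Pi_{c_k}\otimes\1_A\otimes N_k+\Pi_{c'_k}\otimes\1_A\otimes N'_k\big).
\end{align}
This sum is a projector, so the ranges are mutually orthogonal. Moreover, $\Theta^\Gamma=\Theta$, because $\Theta$ is trivial on $A$ and diagonal on $X$.

Give each listed isometry its own input space on the controller's side: a copy of $L_0Z$ in the first row and a one-dimensional space in the other rows. Let $L_{\mathrm{in}}$ be the direct sum of these spaces. Let $T\colon AX\otimes L_{\mathrm{in}}\to AX\otimes L_{\mathrm{out}}$ act on each summand by the corresponding isometry. Then $T$ is an isometry with $TT^\dagger=\Theta$. The operator $T^\Gamma$ is assembled from the same list, so it too is an isometry with $T^\Gamma T^{\Gamma\dagger}=\Theta$.

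\emph{Step 4: Completing to a unitary.} With respect to $L=L_{\mathrm{in}}\oplus L_{\mathrm{out}}$, put
\begin{align}
U_0=\begin{pmatrix}0&T^\dagger\\T&\1-\Theta\end{pmatrix},\qquad\text{so that}\qquad U_0^\Gamma=\begin{pmatrix}0&T^{\Gamma\dagger}\\T^\Gamma&\1-\Theta\end{pmatrix}.
\end{align}
Both operators are self-adjoint and square to the identity, so $U_0$ is biunitary. Identify $L_0$ with $L_0\otimes\ket0_Z$ inside the input space of $V\otimes\1_Z\otimes h(1,0)$, and identify $KR$ with $KR\otimes\ket0_Z$ inside $L_{\mathrm{out}}$. Then $U_0$ maps $\ket\psi\ket x_X$ to $(V\ket\psi)\ket{x+1}_X\ket x_R$. Following $U_0$ by the shift $\ket{x+1}_X\mapsto\ket x_X$ preserves biunitarity and gives Eq.~\eqref{eq:dilation}.

\emph{Step 5: General Hamiltonians.} Write $V=\bigoplus_EV_E$ over the shells, and apply Steps 1--4 to each $V_E$ with the common value $b=4|A|^2|K|^2$. This gives biunitaries $U_E$ with links $L_0\oplus KR\oplus L'_E$. Put $L=L_0\oplus KR\oplus\bigoplus_EL'_E$, and extend each $U_E$ by the identity on the summands $L'_{E'}$ with $E'\neq E$. Then $U=\bigoplus_EU_E$ conserves energy and is biunitary, so it is a Kelvin interaction by Proposition~\ref{prop:kelvin}. It satisfies Eq.~\eqref{eq:dilation} by linearity. All dimensions are polynomial in $|A|$ and $|K|$.
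\end{proof}

\textbf{\textit{Appendix~C: Optimal realization of a covariant QFGO}}---We need two ingredients. The first is a finite version of the standard bath with exponentially growing degeneracy~\cite{HO}.

Let $\Omega$ be the set of differences of eigenvalues of $\hat H_S$. The additive group generated by $\Omega$ has a finite $\mathbb Z$-basis $(\nu_i)_i$, which we take to be positive. For positive integers $\ell$ and $N$, let the bath $B$ have energies and degeneracies
\begin{align}
\Sigma=\Big\{\sum_ik_i\nu_i\colon k_i\in\{0,\dots,\ell\}\Big\},\qquad g(u)=\lceil Ne^{\beta u}\rceil\in\big[Ne^{\beta u},(N+1)e^{\beta u}\big]. \label{eq:bath}
\end{align}
Call $u\in\Sigma$ \emph{interior} if $u+\Omega\subseteq\Sigma$. The Gibbs weights of any two levels agree up to a factor of $2$. Hence the total weight $p$ of the interior levels tends to $1$ as $\ell\to\infty$, uniformly in $N$. Call a shell $E$ of $SB$ \emph{complete} if $E-e\in\Sigma$ for every eigenvalue $e$ of $\hat H_S$. When the bath has an interior energy, $SB$ is supported on complete shells.

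The second ingredient fills the defect of an operator on a shell $A$ of dimension $d$. For $D\geq0$ on $AL_0$, define $J[D]\colon AL_0\to A\otimes A_1A_2L_0$ by
\begin{align}
J[D]\ket\psi=\Big(d^{-1/2}\sum_i\ket i_A\ket i_{A_1}\Big)\otimes(D^{1/2}\ket\psi)_{A_2L_0},
\end{align}
where $A_1$ and $A_2$ are copies of $A$ held by the controller. Its $(i,j)$ block is $d^{-1/2}\ket i_{A_1}\otimes D^{1/2}(\ket j\otimes\1_{L_0})$, so
\begin{align}
J[D]^\dagger J[D]=D,\qquad J[D]^{\Gamma\dagger}J[D]^\Gamma=\1_A\otimes\tr_A[D]/d. \label{eq:J}
\end{align}
We write $T_1\boxplus T_2$ for the sum of two operators with the same domain after their controller outputs have been placed in orthogonal subspaces. Both $T^\dagger T$ and $T^{\Gamma\dagger}T^\Gamma$ are additive under $\boxplus$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Let $\ch N=\ch F_{SL_0\to S'}\circ\ch E_{M\to L_0M'}$ be a covariant QFGO. We begin with three reductions.

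First, $\ch E$ is the minimal Stinespring isometry of $\tr_{L_0}\circ\ch E$ followed by a channel on its environment. Absorbing that channel into $\ch F$ preserves Eq.~\eqref{eq:axiom}, so we may assume that $|L_0|\leq|M||M'|$.

Second, replace $\ch F$ by the long-time average of $e^{i\hat H_{S'}t}\ch F[e^{-i\hat H_St}(\cdot)e^{i\hat H_St}]e^{-i\hat H_{S'}t}$. This preserves Eq.~\eqref{eq:axiom} and makes $\ch F$ covariant. It leaves $\ch N$ unchanged because $\ch N$ is covariant.

Third, the channel $\gamma_S\otimes(\ch F\circ\tr_{S'})$ from $SS'L_0$ to $SS'$ is covariant and obeys Eq.~\eqref{eq:axiom}. A scheme for it gives a scheme for $\ch F$ if we count $S'$ as part of the initial bath and $S$ as part of the final bath. We may therefore assume that $S'=S$.

Let $W\colon SL_0\to SK_0$ be a minimal Stinespring isometry of $\ch F$. If $\hat H_S=0$, then $W^\Gamma$ is an isometry by Eqs.~\eqref{eq:axiom} and \eqref{eq:transpose}. Theorem~\ref{thm:dilation}, with $X$ as the bath, then implements $\ch F$ exactly and with polynomial dimensions. The controller only has to embed $L_0$ into $L$.

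In general, let $\Pi_e$ be the spectral projectors of $\hat H_S$, and put $W_\omega=\sum_e\Pi_{e+\omega}W\Pi_e$ for $\omega\in\Omega$. Covariance and time averaging give $\ch F[\cdot]=\sum_\omega\tr_{K_0}[W_\omega(\cdot)W_\omega^\dagger]$. Since $W_\omega\gamma_S^{1/2}=e^{\beta\omega/2}\gamma_S^{1/2}W_\omega$, trace preservation and Eqs.~\eqref{eq:axiom} and \eqref{eq:transpose} give
\begin{align}
\sum_\omega W_\omega^\dagger W_\omega=\1,\qquad\sum_\omega e^{\beta\omega}W_\omega^{\Gamma\dagger}W_\omega^\Gamma=\1. \label{eq:modes}
\end{align}

Take the bath of Eq.~\eqref{eq:bath}, with eigenbasis $\ket{u,a}$, $1\leq a\leq g(u)$. The following operator draws the energy $\omega$ from the bath and gives the controller a record of the transition:
\begin{align}
B_\omega=\sum_{u\colon u,\,u-\omega\in\Sigma}g(u-\omega)^{-1/2}\sum_{a,a'}\op{u-\omega,a'}{u,a}_B\otimes\ket{u,a,a'}.
\end{align}
Here $B_\omega^\dagger B_\omega$ projects onto the levels $u$ with $u-\omega\in\Sigma$. The operator $B_\omega^{\Gamma\dagger}B_\omega^\Gamma$ is diagonal, with nonzero entries $g(u)/g(u-\omega)\leq(1+1/N)e^{\beta\omega}$.

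Let $T$ be the $\boxplus$ sum of the operators $W_\omega\otimes B_\omega$ over $\omega$. It conserves the energy of $A=SB$, and Eq.~\eqref{eq:modes} gives $T^{\Gamma\dagger}T^\Gamma\leq(1+1/N)\1$. On a complete shell $E$ we also have $T^\dagger T=\1$. Indeed, $W_\omega\Pi_e$ vanishes unless $e+\omega$ is an eigenvalue, and in that case $E-e-\omega\in\Sigma$.

Put $\theta=N/(N+1)$. On each complete shell, define
\begin{align}
V_E=\sqrt\theta\,T_E\boxplus J[D_E]^\Gamma,\qquad D_E=\1-\theta T_E^{\Gamma\dagger}T_E^\Gamma\geq0,
\end{align}
with the output of the second term orthogonal to the whole controller output space of $T$. By Eq.~\eqref{eq:marginal}, the normalized partial trace of $D_E$ over the shell is $(1-\theta)\1$. Equation~\eqref{eq:J} then shows that $V_E$ and $V_E^\Gamma$ are isometries. On each remaining shell, let $V_E$ act as the identity on $A$ and embed $L_0$ into the output space. Apply Theorem~\ref{thm:dilation} to $V=\bigoplus_EV_E$, with $X$ as a further part of the bath.

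If $B$ starts in an eigenstate $\ket{u,a}$ of interior energy, only complete shells are occupied, and every $B_\omega\ket{u,a}$ is a unit vector. After everything but $S$ is traced out, the term $\sqrt\theta\,T$ thus contributes exactly $\theta\ch F$. The implemented control operation is therefore $p\theta\ch F+(1-p\theta)\ch F'$ for some channel $\ch F'$. Its distance from $\ch F$ in diamond norm is at most $2(1-p\theta)$, which tends to $0$ as $\ell,N\to\infty$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Tracing Eq.~\eqref{eq:kelvin} over $B'$ shows that the control operation of a finite scheme obeys Eq.~\eqref{eq:axiom}. It is covariant because $[U,\hat H_A]=0$ by Proposition~\ref{prop:kelvin} and because $\gamma_B$ is stationary. Covariance is preserved under limits. The set of QFGOs is compact, since the link can be taken to have dimension at most $|M||M'|$. Every QFTO is therefore a covariant QFGO.
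\end{proof}

\textbf{\textit{Appendix~D: Work costs under QFTOs}}---We now prove Corollary~\ref{cor:work}.

\begin{proof}[Proof of achievability]
Let $\ch N$ be a QFGO that is feasible for $W^\varepsilon_{\mathrm G}(\ch P[\rho]\to\rho')$. Then $\ch P\circ\ch N\circ\ch P$ is a covariant QFGO, and hence a QFTO by Theorem~\ref{thm:main}. The pinching fixes the batteries and $\rho'$, so this channel converts $\rho$ to $\rho'$ with error at most $\varepsilon$ and with the same batteries. This proves ``$\leq$'' in Eq.~\eqref{eq:equal}.

For the asymptotic statement, fix $k$ and write $n=km+j$ with $0\leq j<k$. Discarding $j$ copies and pinching each block of $k$ copies is a QFGO that takes $\ch P[\rho^{\otimes n}]$ to $(\ch P[\rho^{\otimes k}])^{\otimes m}$. The $j$ missing copies of the target can be formed exactly at a cost bounded independently of $n$. Equation~\eqref{eq:known} therefore gives
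\begin{align}
\limsup_{n\to\infty}\tfrac\beta nW^\varepsilon_{\mathrm T}(\rho^{\otimes n}\to\rho'^{\otimes n})\leq I(\rho'\|\gamma')-\tfrac1kI(\ch P[\rho^{\otimes k}]\|\gamma^{\otimes k}).
\end{align}
The pinching of $k$ copies is a mixture of at most $(k+1)^{|S|}$ unitaries, and it preserves the mean energy and the marginal of the memory. Hence $I(\ch P[\rho^{\otimes k}]\|\gamma^{\otimes k})\geq kI(\rho\|\gamma)-|S|\ln(k+1)$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of optimality]
A QFTO $\ch N$ is a QFGO, and averaging its covariance over time gives $\ch N\circ\ch P=\ch P\circ\ch N$. If it converts $\rho$ to $\rho'$ with error at most $\varepsilon$, then it also converts $\ch P[\rho]$ to $\ch P[\rho']=\rho'$ with error at most $\varepsilon$. This proves ``$\geq$'' in Eq.~\eqref{eq:equal}. The asymptotic lower bound follows from $W^\varepsilon_{\mathrm T}\geq W^\varepsilon_{\mathrm G}$ and Eq.~\eqref{eq:known}.
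\end{proof}

\clearpage
\setcounter{equation}{0}
\setcounter{theorem}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\begin{center}
\textbf{\large Supplemental Material: Entropy Absorbed by the Controller}
\end{center}

\section{Schemes from contractions}

In Theorem~\ref{thm:dilation} the controller records the value of $X$, which costs entropy when $X$ is mixed. This cost disappears if $X$ is instead borrowed from the battery in a pure state. A borrowed pure register also lets us implement contractions.

\begin{lemma}
\label{lem:corner}
Let $T\colon AL_0\to AK$ be energy conserving, with $\|T\|\leq1$ and $\|T^\Gamma\|\leq1$. There exist a register $Y$ with trivial Hamiltonian, a space $L\supseteq L_0\oplus K$, and a Kelvin interaction $U$ between $AY$ and $L$ such that
\begin{align}
(\bra0_Y\otimes\Pi_K)\,U\big(\ket\psi_{AL_0}\ket0_Y\big)=T\ket\psi
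\end{align}
for every $\ket\psi$, where $\Pi_K$ projects $L$ onto $K$. The dimensions of $Y$ and $L$ are polynomial in $|A|$, $|L_0|$, and $|K|$.
\end{lemma}

\begin{proof}
Work on one shell, of dimension $d$. Put $D=\1-T^\dagger T$ and $D'=\1-T^{\Gamma\dagger}T^\Gamma$. By Eq.~\eqref{eq:marginal}, the operator $C=\tr_A[D]/d$ also equals $\tr_A[D']/d$, and $0\leq C\leq\1$. Add a qubit $Y_0$ to $A$ and define
\begin{align}
V=\big(T\otimes\op00\big)\boxplus\big(J[D]\otimes\op10\big)\boxplus\big(J[D']^\Gamma\otimes\op01\big)\boxplus\big(J[\1_A\otimes(\1-C)]\otimes\op11\big).
\end{align}
With $\Gamma$ acting on $AY_0$, Eq.~\eqref{eq:J} gives
\begin{align}
V^\dagger V&=(T^\dagger T+D)\otimes\op00+(C+\1-C)\otimes\op11=\1,\\
V^{\Gamma\dagger}V^\Gamma&=(T^{\Gamma\dagger}T^\Gamma+D')\otimes\op00+(C+\1-C)\otimes\op11=\1.
\end{align}
Take the direct sum over shells, keeping the outputs of all the $J$ terms orthogonal to $K$, and apply Theorem~\ref{thm:dilation}. Set $Y=Y_0X$ and identify $K$ with $K\otimes\ket0_R$.
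\end{proof}

\section{General conversion}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(i)]
Let $\tau$ and $\tau'$ be the states of $ALM'$ before and after $U$. The interaction preserves $H(AL)$ and $H(ALM')$, so
\begin{align}
\Delta H_{\mathrm c}=I(A;M'|L)_{\tau'}-I(A;M'|L)_\tau+H(L)_{\tau'}-H(L)_\tau.
\end{align}
By Eq.~\eqref{eq:unital} and the data-processing inequality,
\begin{align}
-H(L|A)_\tau=D(\tau_{AL}\|\tau_A\otimes\1_L)\geq D(\tau'_L\|\1_L)=-H(L)_{\tau'}.
\end{align}
Thus $H(L)_{\tau'}-H(L)_\tau\geq-I(A;L)_\tau$, and the chain rule gives
\begin{align}
\Delta H_{\mathrm c}\geq I(A;M'|L)_{\tau'}-I(A;LM')_\tau.
\end{align}
The first term is at least $I(S';M'|L)_{\tau'}\geq2\Esq(\rho')$, by strong subadditivity and the definition of $\Esq$. The second equals $I(S;LM')_\tau\leq I(S;M)_\rho$, because the bath is initially uncorrelated and $LM'$ is obtained from $M$ by a channel.
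\end{proof}

\section{State formation}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:entropy}(ii)]
Fix a finite-dimensional extension $\rho_{SMC}$ and $\delta>0$, and put $r=H(S|C)+2\delta$. The controller prepares $\rho_{SMC}^{\otimes n}$ in its own registers, keeps $M^n$ as the final memory, and places the rest in the link. We first transfer the $S$ part to a register $\tilde S$ on the system's side. This register has dimension $|S|^n$ and trivial Hamiltonian, and it starts in the state $\ket0$ as part of the battery.

Let $\Pi_{SC}$ and $\Pi_C$ be the $\delta$-typical projectors of $\rho_{SC}^{\otimes n}$ and $\rho_C^{\otimes n}$. Each has probability tending to $1$, and
\begin{align}
\Pi_{SC}\leq e^{n(H(SC)+\delta)}\rho_{SC}^{\otimes n},\qquad\Pi_C\rho_C^{\otimes n}\Pi_C\leq e^{-n(H(C)-\delta)}\1.
\end{align}
Let $T_1$ project $\tilde S$ onto $\ket0$, apply $\Pi_C\Pi_{SC}$ to the link, and move the $S$ part into $\tilde S$. An operator of the form $T=\sum_i\op i0\otimes t_i$ has $\|T^\Gamma\|^2=\|\sum_it_it_i^\dagger\|$. Hence $\|T_1\|\leq1$ and
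\begin{align}
\|T_1^\Gamma\|^2=\big\|\Pi_C\,\tr_{S^n}[\Pi_{SC}]\,\Pi_C\big\|\leq e^{nr}.
\end{align}

We offset this factor with an operator $T_2$ that involves a second battery register, of dimension $m$, and vanishes unless that register starts in $\ket0$.
\begin{itemize}
\item If $r\geq0$, take $m=\lceil e^{nr}\rceil$. Let $T_2$ create a maximally entangled state between the register and the link. Then $\|T_2^\Gamma\|^2=1/m$.
\item If $r<0$, take $m=\lfloor e^{-nr}\rfloor$. The controller adds a maximally mixed state of dimension $m$ to the link, and $T_2$ moves it into the register. Then $\|T_2^\Gamma\|^2=m$.
\end{itemize}
In both cases, $T_1\otimes T_2$ satisfies the hypotheses of Lemma~\ref{lem:corner}, and $T_2$ changes the controller's entropy by $nr+O(1)$.

Apply the lemma, taking $Y$ from the battery. Call \emph{ideal} the output obtained by omitting the typical projectors. For a purification $\ket\Psi$ of the input, the overlap between the actual and ideal outputs is $\bra\Psi\Pi_C\Pi_{SC}\ket\Psi$, which tends to $1$. So $\tilde SM^n$ ends in $\rho^{\otimes n}$ with vanishing error. Since $\ln|L|=O(n)$, Fannes' inequality gives
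\begin{align}
\Delta H_{\mathrm c}=n\big[H(MC)-H(SMC)+r\big]+o(n)=n\big[I(S;M|C)+2\delta\big]+o(n).
\end{align}

It remains to move the content of $\tilde S$ into $S^n$, which carries the Hamiltonian. Let $S^n$ start in its Gibbs state, together with a bath $B$ of the form \eqref{eq:bath} for $S^n$ with $p\to1$. Add a battery register $Y'$ of dimension $|S|^n|B|$. For each energy eigenvector $\ket j$ of $S^nB$ in a complete shell $E$, define
\begin{align}
\ket i_{\tilde S}\ket0_{Y'}\ket j_{S^nB}\mapsto\ket0_{\tilde S}\ket j_{Y'}\ket i_{S^n}\ket{E-e_i,1}_B,
\end{align}
where $\ket i$ runs over an energy eigenbasis of $S^n$ with energies $e_i$. This isometry conserves energy, so it extends to an energy-conserving unitary. For each such $j$ it induces the pinching from $\tilde S$ to $S^n$, which fixes the incoherent state $\rho^{\otimes n}$. It does not act on the controller, so applying it after $U$ preserves both Eq.~\eqref{eq:kelvin} and $\Delta H_{\mathrm c}$.

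Letting $\delta\to0$ and $I(S;M|C)\to2\Esq(\rho)$ sufficiently slowly with $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:entropy}(ii)]
The initial memory is trivial. If the $n$th scheme outputs $\omega_n$ on $S^nM^n$, part~(i) and the monotonicity of $\Esq$ under discarding a battery give $\Delta H_{\mathrm c}\geq2\Esq(\omega_n)$. Squashed entanglement is additive on tensor products~\cite{CW}. It is also asymptotically continuous~\cite{AF}: if $\|\omega_n-\rho^{\otimes n}\|_1\to0$, then $|\Esq(\omega_n)-\Esq(\rho^{\otimes n})|=o(n)$. Hence $\Delta H_{\mathrm c}\geq2n\Esq(\rho)-o(n)$.
\end{proof}

\section{Work extraction}

We use two standard facts about independent standard real Gaussian variables.
\begin{itemize}
\item[(a)] Consider an $m\times r$ matrix of such variables, with $r\leq m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt r+t$ of $\sqrt m$~\cite[Theorem~II.13]{DS}.
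\item[(b)] For such variables $\xi_\lambda$ and fixed $d_1\times d_2$ matrices $O_\lambda$, we have $\mathbb E\|\sum_\lambda\xi_\lambda O_\lambda\|\leq\sqrt{2v\ln(d_1+d_2)}$, where $v=\max\{\|\sum_\lambda O_\lambda^\dagger O_\lambda\|,\|\sum_\lambda O_\lambda O_\lambda^\dagger\|\}$~\cite[Theorem~4.1.1]{Tropp}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(iii)]
Write $I=I(\rho\|\gamma)$. The case $I=0$ is trivial, so fix $0<\delta<\min\{1,I/2\}$. Implied constants may depend on $\delta$. The controller places the whole memory in the link, so $L_0=M^n$ and $M'$ is trivial.

\emph{Step 1: A projector.} By Corollary~\ref{cor:work}, $\frac1nI_{\min}^{\downarrow,\varepsilon}(\ch P[\rho^{\otimes n}]\|\gamma^{\otimes n})\to I$ for every $\varepsilon\in(0,1)$. Let $\varepsilon\to0$ slowly and pinch the optimal tests, which leaves $\tr_{S^n}[\Lambda\gamma^{\otimes n}]$ unchanged. For large $n$ we obtain operators $0\leq\Lambda\leq\1$ that commute with $\hat H_{S^n}$ and satisfy $\tr[\Lambda\rho^{\otimes n}]\to1$ and $\tr_{S^n}[\Lambda\gamma^{\otimes n}]\leq e^{-n(I-\delta)}\1$.

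Let $\Pi_M$ be the $\delta$-typical projector of $\rho_M^{\otimes n}$, of rank $\mu\leq e^{n(H(M)+\delta)}$. Put $\Lambda'=\Pi_M\Lambda\Pi_M$. Then $\tr[\Lambda'\rho^{\otimes n}]\to1$ by the gentle measurement lemma. Let $P$ be the spectral projector of $\Lambda'$ for the interval $[\frac12,1]$. Since $P\leq2\Lambda'$ and $\1-P\leq2(\1-\Lambda')$,
\begin{align}
[P,\hat H_{S^n}]=0,\qquad P\leq\Pi_M,\qquad\tr[P\rho^{\otimes n}]\to1,\qquad\tr_{S^n}[P\gamma^{\otimes n}]\leq2e^{-n(I-\delta)}\1. \label{eq:P}
\end{align}

\emph{Step 2: Restriction to a shell.} Take the bath \eqref{eq:bath} for $S^n$, with $N=1$ and $p\geq1-\delta$. The energy differences of $S^n$ generate the same group as those of $S$, and their coordinates in a fixed basis are $O(n)$. So $\ell=O(n)$ suffices, and $\ln|B|=O(n)$.

Let $S_1$ be a register with trivial Hamiltonian that starts maximally mixed, as part of the bath, and is to become the battery. Let $K_1$ be an output space for the link. Set
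\begin{align}
k=|S_1|=\lfloor e^{n(I-2\delta)}\rfloor,\qquad\eta=4e^{-n\delta},\qquad\mu'=|K_1|=\lceil\mu/\eta\rceil.
\end{align}
Consider a complete shell $A_E$ of $S^nB$, of dimension $d$, and let $P_E$ be the restriction of $P\otimes\1_B$ to $A_EM^n$. With $\mathcal Z$ the partition function of $S^n$, Eq.~\eqref{eq:bath} gives $d\geq e^{\beta E}\mathcal Z$ and $g(E-e)\leq2e^{\beta(E-e)}$. Hence, by Eq.~\eqref{eq:P},
\begin{align}
k\,\tr_{A_E}P_E=k\sum_eg(E-e)\tr_{S^n}[\Pi_eP]\leq2kd\,\tr_{S^n}[P\gamma^{\otimes n}]\leq\eta d\,\Pi_M,\qquad\tr_{M^n}P_E\leq\mu\1. \label{eq:shell}
\end{align}

\emph{Step 3: A random contraction.} Suppose that $P_E\neq0$, and let $(\ket{p_j})_j$ be an orthonormal basis of its range. Put $m=d\mu'$ and define
\begin{align}
G=m^{-1/2}\sum_{y,j,a,c}\xi_{yjac}\,\ket0_{S_1}\ket a_{A_E}\ket c_{K_1}\,\bra y_{S_1}\bra{p_j}_{A_EM^n},
\end{align}
with independent standard real Gaussian coefficients. By Eq.~\eqref{eq:shell}, the space $S_1\otimes\operatorname{ran}P_E$ has dimension $r$ with $1\leq r\leq\eta d\mu\leq\eta^2m$. Apply fact~(a) with $t=2\leq2\eta\sqrt m$. With probability greater than $\frac12$, all singular values of $G$ on this space lie in $[1-3\eta,1+3\eta]$.

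Write $G^\Gamma=\sum_\lambda\xi_\lambda O_\lambda$, where $\lambda=(y,j,a,c)$ and $\Gamma$ acts on $S_1A_E$. Direct multiplication and Eq.~\eqref{eq:shell} give
\begin{align}
\sum_\lambda O_\lambda^\dagger O_\lambda&=\frac{k\mu'}m\,\op00_{S_1}\otimes\1_{A_E}\otimes\tr_{A_E}P_E\leq\eta\1,\\
\sum_\lambda O_\lambda O_\lambda^\dagger&=\frac dm\,\1_{S_1}\otimes(\tr_{M^n}P_E)^\top\otimes\1_{K_1}\leq\eta\1.
\end{align}
All dimensions are $e^{O(n)}$, so fact~(b) gives $\mathbb E\|G^\Gamma\|=O(\sqrt{\eta n})\to0$, uniformly in $E$. By Markov's inequality, for large $n$ some choice of coefficients satisfies both the singular-value bounds and $\|G^\Gamma\|\leq1$. Fix such a choice and put $T_E=G/(1+3\eta)$. If $P_E=0$, put $T_E=0$.

On an incomplete shell, let $T_E$ act as the identity on $S_1A_E$ and move the link into a copy $K_2$ of $M^n$. The operator $T=\bigoplus_ET_E$, with output space $K=K_1\oplus K_2$, satisfies the hypotheses of Lemma~\ref{lem:corner}. It also satisfies $T^\dagger T\geq(1-o(1))P$.

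\emph{Step 4: Work and entropy.} Apply the lemma, with $Y$ as the initial battery and $S_1Y$ as the final battery. The input is $(\1_{S_1}/k)\otimes\rho^{\otimes n}\otimes\gamma_B$. By Eq.~\eqref{eq:P}, the link ends in $K_1\oplus K_2$ with probability $1-o(1)$. The interior bath energies have weight at least $1-\delta$ and occupy only complete shells. Hence, with probability at least $1-\delta-o(1)$, the link ends in $K_1$ and $S_1Y$ ends in $\ket0\ket0$.

The scheme thus extracts work $\beta^{-1}\ln k=n\beta^{-1}(I-2\delta)-O(1)$, with error at most $\sqrt\delta+o(1)$ in trace distance. Pinching the final link onto $K_1$, $K_2$, and their orthogonal complement cannot lower its entropy, so
\begin{align}
H(L)_{\mathrm{after}}\leq\ln3+\ln\mu'+(\delta+o(1))\,n\ln|M|+o(1)\ln|L|.
\end{align}
Here $\ln|L|=O(n)$ and $\ln\mu'\leq n(H(M)+2\delta)+O(1)$. The initial entropy of the link is $nH(M)$. Therefore $\Delta H_{\mathrm c}\leq n\delta(2+\ln|M|)+o(n)$. Letting $\delta\to0$ sufficiently slowly with $n$ completes the proof.
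\end{proof}

\end{document}
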